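# Testing the Prior Density Bounds of Haar Wavelet Ambiguity Sets in the 1-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

Abstract— **Haar wavelet ambiguity sets can be tightened by pointwise bounds on the unknown density, but their guarantees then presuppose that the bounds are correct. This paper studies how wrong the bounds can be before $N$ independent samples in the $d$-dimensional unit cube reveal it. The error is the 1-Wasserstein distance from the true density to the densities that obey the bounds, and no smoothness is assumed. For arbitrary bounds and fixed confidence, we construct a test that detects errors of order $N^{-1/2}$ if $d\le2$ and $(N\ln N)^{-1/d}$ if $d\ge3$. When the upper bound is integrable, the latter rate improves to $N^{-1/d}(\ln N)^{1/d-2}$. Under explicit nondegeneracy conditions, each rate is optimal up to constants. For $d\ge3$, $d\neq4$, we also find the exact rate, uniformly in the width, for narrow bands around a density bounded above and away from zero.**

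## I. Introduction

Distributionally robust optimization protects a decision against every distribution in an ambiguity set. Prior knowledge makes this set smaller and the decision less cautious, but mistaken prior knowledge can remove the true distribution from the set. Boskos, Cortés, and Martínez [1] build ambiguity sets from empirical Haar coefficients and intersect them with prior bounds $\rho_{\rm low}\le\rho\le\rho_{\rm up}$. They also give a convex program that checks whether the intersection is nonempty. This leads us to ask how large an error in the bounds can pass the best possible check. We measure the error in the 1-Wasserstein distance, which controls its effect on Lipschitz costs.

*Literature review:* One can reject the bounds when a confidence set contains no density that satisfies them. The resulting guarantee is the estimation error. For the empirical distribution, this is of order $\sqrt{\ln N/N}$ in the plane [2] and $N^{-1/d}$ for $d\ge3$, and no estimator improves the latter without further assumptions [3], [4]. Testing a single density in the Wasserstein distance is easier, with exponent $\min\{1/2,2/d\}$; see [5] and the recent work [6]. Tests that tolerate a norm ball around the null hypothesis are studied in [7].

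The closest earlier work concerns one-sided hypotheses. Positivity of a smooth signal is treated in [8] up to logarithmic factors. For the orthant in a $K$-dimensional Gaussian model, the bounds in [9] differ by $(\ln K)^{3/2}$. Testing whether $K$ probabilities exceed a common threshold takes order $K/\ln K$ samples at fixed total variation accuracy [10]. We know of no Wasserstein testing rates for pointwise density bounds.

Several of our tools come from this literature. Chebyshev estimators and reweighted moment matching appear in [11], and [12] exploits the growth of Chebyshev polynomials outside their interval. The first pair of priors in Lemma 6.3 is the construction of [8], [9]. Charlier bounds for Poisson mixtures are used in [13], and cell splitting in [14]. The quadratic statistic and two-valued prior used for very narrow bands are classical [15], [16].

*Statement of contributions:* We give a multiscale test that applies to all measurable bounds and detects errors of order $N^{-1/2}+(N\ln N)^{-1/d}$. This is asymptotically below the error of the empirical distribution for every $d\ge2$. For $d\ge3$ and an integrable upper bound, a second test gains a further power of $\ln N$ and benefits from a narrow band. We prove matching lower bounds, including the logarithms, for the three classes in Corollary 6.5. Finally, we show that passing the first test restores a guarantee for Haar ambiguity sets, whether or not the bounds are true.

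## II. Preliminaries

This section collects the notation and the classical facts that we use.

*Notation:* Let $\Omega:=[0,1)^d$, and let $\mathcal D_j$ be its partition into $2^{dj}$ dyadic cubes. For $f\ge0$, write $f(A):=\int_Af$. We fix $\delta\in(0,1/2)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\delta$ unless stated otherwise. The sample size $N$ exceeds a threshold that depends on the same parameters.

*Probability theory:* For densities on $\Omega$, the distance $W_1(\rho,\nu)$ is the supremum of $\int g(\rho-\nu)$ over 1-Lipschitz $g$. If $Y\sim{\rm Poi}(\theta)$ and $\theta,t>0$, then
$$\mathbb P(Y\ge\theta+\sqrt{2\theta t}+t)\le e^{-t},\qquad \mathbb P(Y\le\theta-\sqrt{2\theta t})\le e^{-t}.\tag{1}$$
Let $p_\theta$ be the mass function of $Y$. The normalized Charlier polynomials $c_r$ form an orthonormal basis of $L^2(p_\theta)$, and
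$$\frac{p_{\theta+z}(y)}{p_\theta(y)}=e^{-z}\Big(1+\frac z\theta\Big)^y=\sum_{r\ge0}c_r(y)\frac{z^r}{\sqrt{r!\,\theta^r}}.\tag{2}$$
For an entire function $F$ of exponential type that is real on $\mathbb R$, define $\widehat F(y):=\sum_{r=0}^y\binom yrF^{(r)}(0)$. Let $Z$ be a standard complex Gaussian variable, so $|Z|^2$ is exponential with mean one.

Lemma 2.1: ***(Poisson estimators and mixtures).***

(i) If $Y\sim{\rm Poi}(\theta)$, then $\mathbb E\widehat F(Y)=F(\theta)$ and $\mathbb E\widehat F(Y)^2=\mathbb E|F(\theta+\sqrt\theta Z)|^2$.

(ii) Let $U,U'$ take values in $[\Lambda-\omega,\Lambda]\subset[0,\infty)$ and have equal moments up to order $k$. If $\omega^2/\Lambda\le k/(4e)$, then $\mathbb Ep_U$ and $\mathbb Ep_{U'}$ are within $2^{-k}$ in total variation.

*Proof:* (i) The case $\theta=0$ is trivial. The function $\widehat F$ grows at most exponentially, and $\mathbb E\binom Yr=\theta^r/r!$ gives its mean. Pairing (2) with $\widehat F$ yields $F(\theta+\sqrt\theta z)=\sum_r\langle\widehat F,c_r\rangle z^r/\sqrt{r!}$. The variables $Z^r/\sqrt{r!}$ are orthonormal, so Parseval's identity gives the second moment.

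(ii) By Cauchy–Schwarz and (2) with $\theta=\Lambda$, the squared $\ell^1$ distance is at most $\sum_{r>k}(\omega^2/\Lambda)^r/r!\le\sum_{r>k}4^{-r}$. ∎

*Chebyshev polynomials:* We have $|T_k|\le1$ on $[-1,1]$, and $T_k\ge-1$ on $\mathbb R$ for even $k$. For $x\ge0$ and $z\in\mathbb C$,
$$1+k^2x\le T_k(1+x)\le\cosh(k\sqrt{2x}),\tag{3}$$
$$\ln|T_k(z)|\le k\operatorname{arccosh}\big(1+\operatorname{dist}(z,[-1,1])\big).\tag{4}$$
To see (4), write $z=\cos(\alpha+i\beta)$. Then $|T_k(z)|\le e^{k|\beta|}$ and $2\cosh\beta=|z-1|+|z+1|$.

*Haar wavelets:* Each cube of $\mathcal D_j$ supports $2^d-1$ orthonormal Haar wavelets, which equal $\pm2^{dj/2}$ on each of its children. We denote the level-$j$ coefficients of $\rho$ by $\boldsymbol\beta_j(\rho)$, and the sample averages of these wavelets by $\widehat{\boldsymbol\beta}_j$.

## III. Problem formulation

We observe $N$ independent samples from an unknown density $\rho$ on $\Omega$. We are also given measurable functions $0\le\rho_{\rm low}\le\rho_{\rm up}\le\infty$ for which
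$$\mathcal B:=\{\nu\mid \rho_{\rm low}\le\nu\le\rho_{\rm up},\ \nu(\Omega)=1\}$$
is nonempty. The prior assumption in [1] is that $\rho\in\mathcal B$. Its error is $W_1(\rho,\mathcal B):=\inf_{\nu\in\mathcal B}W_1(\rho,\nu)$.

The *detection radius* $r_N(\mathcal B)$ is the infimum of those $r$ for which some possibly randomized test has both of the following properties:

- It rejects with probability at most $\delta$ whenever $\rho\in\mathcal B$.
- It accepts with probability at most $\delta$ whenever $W_1(\rho,\mathcal B)>r$.

*Problem formulation:* Determine the order of $r_N(\mathcal B)$ and construct tests that attain it.

Some of our results use the following condition. It allows part of the domain to be unconstrained, as in the example of [1].

Assumption 3.1: ***(Integrable upper bound).*** Let $\Omega_0:=\{\rho_{\rm up}<\infty\}$. Then $\rho_{\rm low}=0$ outside $\Omega_0$, and for some $M\ge1$ and $\eta\in[0,M]$,
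$$\rho_{\rm up}(\Omega_0)\le M,\qquad(\rho_{\rm up}-\rho_{\rm low})(\Omega_0)\le\eta.$$

Remark 3.2: ***(Errors that remain feasible).*** The feasibility check of [1, Remark 4.1] can miss errors of order $N^{-1/d}$. Take $\rho_{\rm low}=0$, $\rho_{\rm up}=2$, and $\rho_0=2\cdot\mathbf 1_{\{x_1<1/2\}}$. Let $j$ be the first level with $2^{dj}\ge N$. For a small fixed $a>0$, let
$$\rho=\rho_0\big(1+a\operatorname{sign}\sin(2^{j+1}\pi x_1)\big).$$
Testing against the distance to $\{\rho\le2\}$ gives $W_1(\rho,\mathcal B)\ge caN^{-1/d}$. However, the Haar coefficients of $\rho$ and $\rho_0$ differ only at level $j$, by $\sqrt2a$ in Euclidean norm, while the sampling error at that level is of order one. Suppose that the radius at level $j$ is at least $2\sqrt2a$. Then $\rho_0$ is feasible whenever the true coefficients lie within half the radii of their estimates. □

## IV. Multiscale tests for density bounds

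In this section we reduce the problem to one test per dyadic level and construct these tests. The violation of the bounds at level $j$ is
$$V_j:=\sum_{Q\in\mathcal D_j}\operatorname{dist}\big(\rho(Q),[\rho_{\rm low}(Q),\rho_{\rm up}(Q)]\big).$$
The next result adapts the usual dyadic transport estimate [3] to the set $\mathcal B$.

Lemma 4.1: ***(Repairing a density).*** For every density $\rho$ and $J\ge1$, there is $\nu\in\mathcal B$ such that
$$E_j:=\sum_{Q\in\mathcal D_j}|\nu(Q)-\rho(Q)|\le2\sum_{i=1}^jV_i\quad(j\le J),$$
$$W_1(\rho,\nu)\le\sqrt d\Big(2^{-J}+2\sum_{j=1}^J2^{-j}V_j\Big).$$

*Proof:* We assign masses recursively, starting with $\nu(\Omega)=1$. Suppose that $\nu(Q)\in[\rho_{\rm low}(Q),\rho_{\rm up}(Q)]$. Project the mass $\rho(Q')$ of each child onto its admissible interval, and let $e_Q$ be the total absolute change. Then move the projected masses, all in the same direction and within their intervals, until they sum to $\nu(Q)$. This is possible because $\nu(Q)$ is admissible, and it changes them by at most $|\nu(Q)-\rho(Q)|+e_Q$ in total. Hence $E_j\le E_{j-1}+2V_j$.

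On each cube of $\mathcal D_J$, realize the assigned mass by $\min\{\rho_{\rm up},\rho_{\rm low}+a\}$ for a suitable $a\in[0,\infty]$. For a 1-Lipschitz $g$, let $g_j$ equal, on each cube of $\mathcal D_j$, the value of $g$ at its center. Then $|g-g_J|\le\sqrt d\,2^{-J-1}$ and $|g_j-g_{j-1}|\le\sqrt d\,2^{-j-1}$. Thus $\int g(\rho-\nu)\le\sqrt d(2^{-J}+\sum_j2^{-j-1}E_j)$, which gives the claim. ∎

Put $n:=N/2$, draw $N'\sim{\rm Poi}(n)$, and use only the first $N'$ samples. The test accepts if $N'>N$. We analyze it as though $N'$ samples were always available, which changes probabilities by at most $\delta/4$.

Fix a level $j\ge1$ and let $K:=2^{dj}$. We use at most $3K$ disjoint cells $S_i$. Their sample counts $Y_i$ are independent Poisson variables with means $\theta_i:=n\rho(S_i)$. Set
$$I_i=[a_i,b_i]:=[n\rho_{\rm low}(S_i),n\rho_{\rm up}(S_i)],\qquad D:=\sum_i\operatorname{dist}(\theta_i,I_i).$$
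The cells will always be chosen so that $D\ge nV_j$. Let
$$t:=\ln(24K^2/\delta),\qquad\Delta(x):=\sqrt{2xt}+t.$$
We call $\rho$ *moderate* if $a_i-4\Delta(a_i)\le\theta_i\le b_i+4\Delta(b_i)$ for all $i$.

Let $L\in[1,t]$, and write $s:=t+|z|^2$ for $z\in\mathbb C$. Functions $F_i$ as in Lemma 2.1 are *scores with budget* $B$ if the following hold:

- (S1) $\sum_iF_i(\theta_i)\le B$ whenever $\rho\in\mathcal B$.
- (S2) $\sum_iF_i(\theta_i)\ge D-B$ for every $\rho$.
- (S3) For each moderate $\rho$ there are $h_i\ge0$ with $\sum_ih_i^2\le B^2/K$ and $|F_i(\theta_i+\sqrt{\theta_i}z)|\le h_ie^{C_0\sqrt{Ls}}$ for all $z\in\mathbb C$.

Here $C_0\ge1$ is an absolute constant, large enough for the next two lemmas. All constants in their proofs are absolute, and we drop the index $i$ there.

Lemma 4.2: ***(Scores for arbitrary bounds).*** Let the cells be the cubes of $\mathcal D_j$, and put $\tau(x):=L^{-1}+\sqrt x\,L^{-3/2}$. There are scores with budget $3K\tau(n/K)$.

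*Proof:* Take $F:=F^-+F^+$, where
$$F^-(\theta):=\tau(a)\cos\sqrt{\frac{2(\theta-a)}{\tau(a)}},\qquad F^+(\theta):=\frac{1+\theta}{1+b}\,\tau(b)\cos\sqrt{\frac{2(b-\theta)}{\tau(b)}},$$
and $F^+:=0$ if $b=\infty$. These are entire functions of exponential type.

We have $|F^-|\le\tau(a)$ for $\theta\ge a$. Since $\tau(x)/x$ decreases, for $0\le\theta\le b<\infty$,
$$|F^+(\theta)|\le\frac{1+\theta}{1+b}\tau(b)\le\tau(1+\theta)\le2\tau(\theta).\tag{5}$$
The inequality $\cosh x\ge x^2/2$ gives $F^-\ge a-\theta$ for $\theta<a$, and $F^+\ge\theta-b$ for $\theta>b$. Both $\sum a_i$ and $\sum\theta_i$ are at most $n$, so concavity of $\tau$ proves (S1) and (S2).

For (S3), take $h:=\tau(a)+\tau(\theta)$, which gives $\sum h_i^2\le8K\tau(n/K)^2$. We use $|\cos\xi|\le e^{|\operatorname{Im}\xi|}$ and, for $y\ge0$,
$$|\operatorname{Im}\sqrt{y+\xi}|^2\le\min\{|\xi|,|\xi|^2/y\}.\tag{6}$$
The first bound in (6) follows from $2|\operatorname{Im}\sqrt u|^2=|u|-\operatorname{Re}u$. The second follows from $|\sqrt{y+\xi}-\sqrt y|\le|\xi|/\sqrt y$. Since $L\le s$, we also have
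$$(\sqrt{xs}+s)/\tau(x)\le2Ls\qquad(x\ge0).\tag{7}$$

Consider $F^-(\theta+\sqrt\theta z)$. If $\theta\ge2a$, apply (6) with $y=\theta-a\ge\theta/2$ and $\xi=\sqrt\theta z$. The cosine then has modulus at most $e^{2\sqrt{Ls}}$. If $\theta<2a$, take $y=(\theta-a)_+$. Moderation gives $|\xi|\le C(\sqrt{as}+s)$, so (6) and (7) bound the cosine by $e^{C\sqrt{Ls}}$.

For $F^+$, moderation gives $\theta\le C(b+t)$. With $y=(b-\theta)_+$ we have $|\xi|\le C(\sqrt{bs}+s)$, and the cosine obeys the same bound. Its prefactor is at most
$$(1+|z|)\frac{1+\theta}{1+b}\tau(b)\le Ct(1+|z|)\tau(\theta)\le e^{C\sqrt s}\tau(\theta).$$
Here we used (5) if $\theta\le b$, and $\tau(b)\le\tau(\theta)$ otherwise. ∎

An integrable upper bound confines the admissible means to short intervals. This permits steeper scores at fine levels.

Lemma 4.3: ***(Scores for integrable upper bounds).*** Let Assumption 3.1 hold with $\eta>0$. Put $\lambda:=Mn/K$, $w:=\eta n/K$, $\kappa:=w^2/\lambda$, and
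$$k^*:=\begin{cases}(\kappa L^3)^{1/4},&\kappa\ge L,\\ L/\ln(eL/\kappa),&\kappa<L.\end{cases}$$
There are at most $3K$ cells with $b_i\le\lambda$, $b_i-a_i\le w$, and $D\ge nV_j$. If $k^*\ge1$, they admit scores with budget at most $3\eta n/(k^*)^2$.

*Proof:* The measure on $\Omega_0$ with density $\rho_{\rm up}/M+(\rho_{\rm up}-\rho_{\rm low})/\eta$ is nonatomic and has mass at most two. Split each $Q\cap\Omega_0$, $Q\in\mathcal D_j$, into as few cells of measure at most $1/K$ as possible. This produces at most $3K$ cells with the stated bounds. No constraint is violated outside $\Omega_0$, so the triangle inequality gives $D\ge nV_j$.

Let $k$ be the least even integer with $k\ge k^*$, so that $k\le3k^*$. Define
$$F(\theta):=\frac w{2k^2}\Big[T_k\Big(1+\frac{2(\theta-b)}w\Big)+T_k\Big(1+\frac{2(a-\theta)}w\Big)\Big].$$
On $I$, both arguments lie in $[-1,1]$, so $|F|\le w/k^2$. Outside $I$, (3) gives $F(\theta)\ge\operatorname{dist}(\theta,I)$. Thus (S1) and (S2) hold with $B=3Kw/k^2$.

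For (S3), take $h:=w/k^2$ and put $x:=s/\kappa$. Moderation and $\kappa\le w$ imply
$$\operatorname{dist}(\theta+\sqrt\theta z,I)/w\le C(\sqrt{\lambda s}+s)/w\le C(\sqrt x+x).$$
By (4), the quantity $\ln(|F(\theta+\sqrt\theta z)|/h)$ is at most $Ckx^{1/4}$, and also at most $Ck\ln(ex)$ if $x\ge1$. When $\kappa\ge L$, the first bound is at most $CL^{3/4}s^{1/4}$. When $\kappa<L$, we have $x\ge1$, and the second is at most $CL(1+\ln(s/L))$. Both are at most $C\sqrt{Ls}$. ∎

From now on, $L=L_j:=\max\{1,t/(256C_0^2)\}$, so that $L_j\asymp j$.

Proposition 4.4: ***(Test at one level).*** Given scores with budget $B$, reject if
$$Y_i\notin[a_i-\Delta(a_i),b_i+\Delta(b_i)]\text{ for some }i,\qquad\text{or}\qquad\sum_i\widehat F_i(Y_i)>\Gamma B.$$
For a sufficiently large $\Gamma=\Gamma(\delta)$, this test rejects with probability at most $\delta K^{-3/4}/3$ if $\rho\in\mathcal B$. It accepts with probability at most $\delta/2$ if $D\ge2\Gamma B$.

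*Proof:* Our choice of $L$ gives
$$2C_0\sqrt{Ls}\le s/16+16C_0^2L\le t/8+|z|^2/16+16C_0^2.$$
For moderate $\rho$, independence, Lemma 2.1(i), and (S3) therefore yield
$$\operatorname{Var}\sum_i\widehat F_i(Y_i)\le Ce^{t/8}B^2/K\le CK^{-3/4}B^2.$$
By Chebyshev's inequality, we can choose $\Gamma$ so that a deviation of $(\Gamma-1)B$ from the mean has probability at most $\delta K^{-3/4}/12$.

If $\rho\in\mathcal B$, then (1) and stochastic monotonicity of the Poisson family bound the probability of the first rejection event by $6Ke^{-t}=\delta/(4K)$. Together with (S1), this proves the first claim. For moderate $\rho$, the second claim follows from (S2).

Suppose that $\rho$ is not moderate. If $\theta_i<a_i-4\Delta(a_i)$, then (1) gives $Y_i<a_i-\Delta(a_i)$ with probability at least $1-e^{-t}$. If $\theta_i>\theta':=b_i+4\Delta(b_i)$, note that $\sqrt{2\theta't}\le3\Delta(b_i)$. Comparison with ${\rm Poi}(\theta')$ then gives $Y_i>b_i+\Delta(b_i)$ with probability at least $1-e^{-t}$. ∎

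## V. Probabilistic guarantees

Here we combine the levels $1,\dots,J$ and reject when any of them does. Since $\sum_{j\ge1}2^{-3dj/4}<3/2$, the tests of Proposition 4.4 falsely reject with total probability at most $\delta/2$. If level $j$ detects $V_j>v_j$, then Lemma 4.1 gives
$$r_N(\mathcal B)\le\sqrt d\Big(2^{-J}+2\sum_{j=1}^J2^{-j}v_j\Big).\tag{8}$$

Theorem 5.1: ***(Arbitrary bounds).*** For every nonempty $\mathcal B$,
$$r_N(\mathcal B)\le C\big(N^{-1/2}+(N\ln N)^{-1/d}\big),$$
where $C$ depends only on $d$ and $\delta$.

*Proof:* Let $J$ be the largest integer with $2^{dJ}\le N\ln N$, and use the scores of Lemma 4.2. We may take
$$v_j=C\Big(\frac{2^{dj}}{Nj}+\frac{2^{dj/2}}{\sqrt N\,j^{3/2}}\Big).\tag{9}$$
The first term contributes at most $CJ/N$ to (8) if $d=1$. If $d\ge2$, it contributes at most $C2^{(d-1)J}/(NJ)\le C2^{-J}$. The second term contributes
$$CN^{-1/2}\sum_{j\le J}2^{(d/2-1)j}j^{-3/2}.$$
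This is at most $CN^{-1/2}$ for $d\le2$, and at most $C2^{-J}$ for $d\ge3$. ∎

In the plane, every level contributes equally to the dyadic bound on the estimation error. The scores gain the summable factor $j^{-3/2}$, which is why no logarithm remains.

For $d\ge3$, define
$$\Phi_N(\eta):=\frac{\eta^{1-2/d}}{N^{1/d}\,\big(\ln(e+N\eta^2)\big)^{2-1/d}},\qquad G_N:=\begin{cases}N^{-1/2},&d=3,\\N^{-1/2}(\ln N)^{3/2},&d=4,\\N^{-2/d},&d\ge5.\end{cases}$$

Theorem 5.2: ***(Integrable upper bounds).*** If $d\ge3$ and Assumption 3.1 holds, then
$$r_N(\mathcal B)\le C\big(\Phi_N(\eta)+G_N\big),$$
where $C$ depends only on $d$, $\delta$, and $M$.

*Proof:* Write $\kappa_j,k_j^*$ for the quantities of Lemma 4.3 at level $j$. We may increase $\eta$ to $\max\{\eta,CN^{-1/2}\}$, because $\Phi_N(CN^{-1/2})=O(G_N)$. We can therefore assume $\kappa_1\ge L_1$. Let $J$ be the largest integer with $2^{dJ}\le n^2$. At levels with $k_j^*\ge1$, use Lemma 4.3 and Proposition 4.4, which detect $V_j>C\eta/(k_j^*)^2$.

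At the remaining levels, keep the cells of Lemma 4.3 and use the statistic $\Sigma:=\sum_i[(Y_i-a_i)^2-Y_i]$. Its mean is $\Xi:=\sum_i(\theta_i-a_i)^2$, and
$$\operatorname{Var}\Sigma=\sum_i\big[4\theta_i(\theta_i-a_i)^2+2\theta_i^2\big]\le4(\lambda+\sqrt\Xi+1)\Xi+12K\lambda^2.$$
Put $A_j:=\min\{j,J+1-j\}$ and $H:=Kw^2+A_j\sqrt K\lambda$, so that $H\ge n/\sqrt K\ge1$. Reject if $\Sigma>\Gamma'H$.

If $\rho\in\mathcal B$, then $\Xi\le3H$, and the rejection probability is at most
$$C(\Gamma'-3)^{-2}\big(K^{-1/2}+(K/n^2)^{1/4}+A_j^{-2}\big).$$
For a large constant $\Gamma'$, these probabilities sum to at most $\delta/4$. If $\Xi\ge2\Gamma'H$, the acceptance probability is at most $4\operatorname{Var}\Sigma/\Xi^2\le C/\sqrt{\Gamma'}\le\delta/2$. Since $nV_j\le\sqrt{3K\Xi}$, this test detects $V_j>C\sqrt{KH}/n$. As $k_j^*<1$ at these levels, we may take, at every level,
$$v_j=C\big(\eta/(k_j^*)^2+A_j^{1/2}2^{dj/4}N^{-1/2}\big).$$
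The second term and $2^{-J}$ contribute at most $CG_N$ to (8).

For the first term, let $j_*$ be the last level with $\kappa_j\ge L_j$. Then $j_*2^{dj_*}\asymp N\eta^2$ and $j_*\asymp\ln(e+N\eta^2)$. For $j\le j_*$,
$$2^{-j}\eta/(k_j^*)^2\asymp N^{-1/2}2^{(d/2-1)j}j^{-3/2}.$$
Since $d\ge3$, the sum of these terms is of the order of the last one, namely $\eta2^{-j_*}j_*^{-2}$. For $j>j_*$, we have $\ln(eL_j/\kappa_j)\le C(j-j_*)$. These levels contribute at most
$$C\eta j_*^{-2}\sum_{j>j_*}2^{-j}(j-j_*)^2\le C\eta2^{-j_*}j_*^{-2}.$$
Finally, $\eta2^{-j_*}j_*^{-2}\asymp\Phi_N(\eta)$. ∎

## VI. Optimality analysis

In this section we show that the rates cannot be improved. Some nondegeneracy is necessary, since vacuous bounds have detection radius zero.

Assumption 6.1: ***(Attainable upper bound).*** There are a cube $R\subset\Omega$, $m\in(0,1]$, and $\eta\in[0,1/2]$ such that $m\le\rho_{\rm up}\le1/m$ on $R$ and $\rho_{\rm up}(R)\le1/2$. Moreover, $\mathcal B$ contains a density equal to $\rho_{\rm up}$ on $R$, and one equal to $(1-\eta)\rho_{\rm up}$ on $R$.

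Assumption 6.2: ***(Lower bound without an upper bound).*** We have $\rho_{\rm low}(\Omega)<1$. On some cube $R\subset\Omega$, we have $\rho_{\rm up}=\infty$ and $m\le\rho_{\rm low}\le1/m$, where $m\in(0,1]$.

Lemma 6.3: ***(Priors with equal moments).*** Let $k\ge1$. In each case below, there are probability measures $\pi_0$ on $I$ and $\pi_1$ on $I\cup\{u_*\}$ with equal moments up to order $k$ and $\pi_1(\{u_*\})\ge1/85$.

(i) $I=[1-\gamma-\eta/2,1-\gamma]$ and $u_*=1+\gamma$, where $\eta\in(0,1/2]$ and $\gamma=\eta/(8k^2)$.

(ii) $I=[2,4+k^2]$ and $u_*=0$. Here the common mean is at most $170$.

*Proof:* It suffices to find a signed measure $\sigma$ on $I$ with total variation $\|\sigma\|\le85$ and $\int P\,d\sigma=P(u_*)$ for all polynomials of degree at most $k$. Indeed, $\|\sigma^+\|=1+\|\sigma^-\|$, so we can take
$$\pi_0:=\sigma^+/\|\sigma^+\|,\qquad\pi_1:=(\sigma^-+\delta_{u_*})/\|\sigma^+\|.$$
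Lagrange interpolation at the $k+1$ extrema of $T_k$ represents evaluation at $1+x$, $x>0$, by a signed measure on $[-1,1]$. Its weights alternate in sign with the values of $T_k$, so its total variation is $T_k(1+x)$. By (3), an affine change of variable proves (i) with $\|\sigma\|\le\cosh\sqrt2$.

In the same way, evaluation at zero is represented by a measure $\sigma_0$ on $[4,4+k^2]$ with $\|\sigma_0\|\le\cosh4<28$. Applying it to $(P(u)-P(2))/(u-2)$ gives
$$P(0)=P(2)-2\int\frac{P(u)-P(2)}{u-2}\,d\sigma_0(u).$$
The right-hand side defines $\sigma$ on $I$, and
$$\int u\,d|\sigma|\le2+\int\frac{2(u+2)}{u-2}\,d|\sigma_0|\le170.$$
This bounds both the mean and $\|\sigma\|$. ∎

Theorem 6.4: ***(Undetectable errors).***

(i) Under Assumption 6.1, $r_N(\mathcal B)\ge cN^{-1/2}$. If $d\ge3$, then also $r_N(\mathcal B)\ge c(\Phi_N(\eta)+N^{-2/d})$. The constant depends only on $d$, $\delta$, $m$, and $|R|$.

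(ii) Under Assumption 6.2, $r_N(\mathcal B)\ge c(N^{-1/2}+(N\ln N)^{-1/d})$, where $c$ may also depend on the bounds.

*Proof:* Put $f:=\rho_{\rm up}$ in (i) and $f:=\rho_{\rm low}$ in (ii). In (i), convexity shows that for each $u\in[1-\eta,1]$, some $\rho^u\in\mathcal B$ equals $uf$ on $R$. In (ii), replace $R$ by a proper subcube with $170f(R)\le1-\rho_{\rm low}(\Omega)$. The same statement then holds for $u\in[1,170]$, since the remaining mass can be placed in the rest of the original cube.

*Step 1: Distance to $\mathcal B$.* Let $A\subset R$ be a disjoint union of cubes of side $\ell$. Suppose that on $A$ we have $\rho\ge(1+\gamma/2)f$ in case (i), or $\rho\le(1-\gamma/2)f$ in case (ii). Let $g$ be the distance to the boundary within each of these cubes, and zero elsewhere. Testing against the 1-Lipschitz function $\pm g$ gives
$$W_1(\rho,\mathcal B)\ge c\gamma\ell|A|.\tag{10}$$

*Step 2: The term $N^{-1/2}$.* Compare $\rho^1$ with $\rho^1\cdot\big(1\pm\gamma(\mathbf 1_R-f(R))\big)$, using the plus sign in (i) and the minus sign in (ii). Since $f(R)\le1/2$, (10) places the latter density at distance at least $c\gamma$ from $\mathcal B$. The $\chi^2$ divergence between the two sample laws is at most $(1+\gamma^2)^N-1$. For $\gamma=c/\sqrt N$ with $c$ small, no test has both error probabilities at most $\delta$.

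*Step 3: Random densities.* We use three pairs of priors. In each case, $K$ is the least $d$th power of an integer satisfying the stated inequality.

- (a) For $\Phi_N(\eta)$, use Lemma 6.3(i) with $k=\lceil2\ln(N\eta^2)\rceil$ and $K\ge32eN\eta^2/(m^2k)$.
- (b) For $(N\ln N)^{-1/d}$, use Lemma 6.3(ii) with $k=\lceil2\ln N\rceil$, $\gamma=1$, and $K\ge32eN(4+k^2)/(m^2k)$.
- (c) For $N^{-2/d}$, use $\pi_0=\delta_1$, $\pi_1=(\delta_0+\delta_2)/2$, $u_*=2$, $\gamma=1$, and $K\ge C_1N^2$ with $C_1$ large.

In (a), we may assume that $N\eta^2$ exceeds a large constant, since otherwise $\Phi_N(\eta)\le CN^{-1/2}$ and Step 2 suffices. In that case, $o(1)$ refers to $N\eta^2\to\infty$.

Divide $R$ into $K$ equal cubes $R_i$. Draw $U_i$ independently from one of the two priors, whose common mean is $\bar u\ge1/2$. Put
$$p:=\bar uf(R),\qquad S:=\sum_iU_if(R_i).$$
Define the probability density $\rho_U$ to equal $(p/S)U_if$ on $R_i$ and $\rho^{\bar u}$ outside $R$. If $S=0$, define it arbitrarily.

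Each prior is supported on an interval of length at most $8k^2\gamma$, where $k:=1$ in (c). Hence $S/p$ has mean one and standard deviation at most $Ck^2\gamma/\sqrt K=o(\gamma)$. It follows that $|p/S-1|\le\gamma/4$ with probability $1-o(1)$.

Under $\pi_0$, this event implies $\rho_U\in\mathcal B$. Indeed, the multipliers $(p/S)U_i$ lie in $[1-\eta,1]$ in (a), exceed one in (b), and equal one in (c). Under $\pi_1$, at least $K/170$ of the $U_i$ equal $u_*$ with probability $1-o(1)$. On the intersection of the two events, (10) gives
$$W_1(\rho_U,\mathcal B)\ge c\gamma K^{-1/d}.$$
In each of the three cases, this is the required order.

*Step 4: Indistinguishability.* Consider a Poisson process on $R$ with intensity $(4N/p)U_if$ on $R_i$. Given its cell counts, the locations have a law independent of $U$. The counts have conditional means $\lambda_iU_i$, where
$$\lambda_i:=4Nf(R_i)/p\le8N/(m^2K).$$
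In (a) and (b), our choice of $K$ makes Lemma 2.1(ii) applicable to every cell. The laws of the process under the two priors are therefore within $K2^{-k}=o(1)$ in total variation. In (c), (2) shows that their $\chi^2$ divergence is
$$\prod_i\cosh\lambda_i-1\le e^{CN^2/K}-1,$$
which is as small as desired for large $C_1$.

With probability $1-o(1)$, the process has at least $N$ points. Given $U$ and their number, these points are, in random order, independent draws from $\rho_U$ conditioned on $R$. Generate each of $N$ samples by taking the next point with probability $p$, and otherwise drawing from $\rho^{\bar u}$ conditioned on $\Omega\setminus R$. This rule is the same for both priors, and it simulates $N$ samples from $\rho_U$ up to an event of probability $o(1)$. Thus the two worst-case error probabilities of any test sum to more than $2\delta$. ∎

Combining the upper and lower bounds gives the exact rates.

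Corollary 6.5: ***(Detection radii).***

(i) Suppose that the bounds are bounded and continuous, with $\rho_{\rm low}(\Omega)<1<\rho_{\rm up}(\Omega)$. Then
$$r_N(\mathcal B)\asymp\begin{cases}N^{-1/2},&d\le2,\\N^{-1/d}(\ln N)^{1/d-2},&d\ge3.\end{cases}$$

(ii) Under Assumption 6.2,
$$r_N(\mathcal B)\asymp\begin{cases}N^{-1/2},&d\le2,\\(N\ln N)^{-1/d},&d\ge3.\end{cases}$$

(iii) Let the bounds be $(1\pm\eta)\rho_0$, where the density $\rho_0$ is bounded above and away from zero. If $d\ge3$ and $d\ne4$, then, uniformly in $\eta\in[0,1/2]$,
$$r_N(\mathcal B)\asymp\Phi_N(\eta)+N^{-\min\{1/2,\,2/d\}}.$$

The constants may depend on the bounds in (i) and (ii), and on $\rho_0$ in (iii).

*Proof:* In (i), Assumption 3.1 holds with $M=\eta=\rho_{\rm up}(\Omega)$. Assumption 6.1 holds, with some fixed $\eta>0$, on a small cube around a point where $\rho_{\rm low}<\rho_{\rm up}$. The two required densities are completed outside this cube by convex combinations of the bounds. Theorems 5.1, 5.2, and 6.4 then give (i), and Theorems 5.1 and 6.4 give (ii).

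In (iii), Assumption 3.1 holds with $M=2$ and width $2\eta$, and $\Phi_N(2\eta)\le2\Phi_N(\eta)$. Assumption 6.1 holds on any cube with $\rho_0(R)\le1/3$, because its two densities can be completed by multiples of $\rho_0$. ∎

Remark 6.6: ***(Effect of the band).*** For $d\ge3$, removing the upper bound from a positive continuous band as in (i) increases the detection radius by the factor $(\ln N)^{2-2/d}$. The priors in Lemma 6.3(ii) show why: rare peaks of height up to order $(\ln N)^2$ can conceal empty cells. For $d\ge5$, part (iii) shows that a band is no harder to test than a single density until its width reaches order $N^{-1/(d-2)}(\ln N)^{(2d-1)/(d-2)}$. □

## VII. Ambiguity sets with unverified bounds

We now return to the ambiguity sets of [1], with the $\ell^1$ norm on the coefficients. Fix $J_0$ with $2^{dJ_0}\le N$. Let $\mathcal P(\boldsymbol\varepsilon)$ consist of the densities $\rho'$ that are constant on each $Q\in\mathcal D_{J_0}$, lie between $\inf_Q\rho_{\rm low}$ and $\sup_Q\rho_{\rm up}$ there, and satisfy
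$$\|\boldsymbol\beta_{j-1}(\rho')-\widehat{\boldsymbol\beta}_{j-1}\|_1\le\varepsilon_j,\qquad j=1,\dots,J_0.\tag{11}$$

Proposition 7.1: ***(Guarantee without the prior assumption).*** Let $\rho$ be any density, and suppose that its coefficients satisfy (11) with probability at least $1-\delta'$. Put $\varepsilon_j':=\varepsilon_j+C2^{dj}/(j\sqrt N)$. With probability at least $1-\delta-\delta'$, either the test of Theorem 5.1 rejects, or $\mathcal P(\boldsymbol\varepsilon')$ is nonempty and every 1-Lipschitz cost $g$ satisfies
$$\int g\rho\le\max_{\rho'\in\mathcal P(\boldsymbol\varepsilon')}\int g\rho'+\sqrt d\,2^{-J_0}+C\big(N^{-1/2}+(N\ln N)^{-1/d}\big).$$
The same samples may be used for the test and the ambiguity set.

*Proof:* If some $V_j$ exceeds the threshold (9), the test rejects with probability at least $1-\delta$. Otherwise, take $\nu$ from Lemma 4.1, with $J\ge J_0$ as in Theorem 5.1. The proof of that theorem bounds $W_1(\rho,\nu)$ by the last term above. For $j\le J_0$, (9) gives $E_j\le C2^{dj/2}/(j\sqrt N)$. Hence
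$$\|\boldsymbol\beta_{j-1}(\nu)-\boldsymbol\beta_{j-1}(\rho)\|_1\le(2^d-1)2^{d(j-1)/2}E_j\le\varepsilon_j'-\varepsilon_j.$$
Whenever $\rho$ satisfies (11), averaging $\nu$ over the cubes of $\mathcal D_{J_0}$ therefore gives a member of $\mathcal P(\boldsymbol\varepsilon')$. This averaging moves $\nu$ by at most $\sqrt d\,2^{-J_0}$ in $W_1$. ∎

The discretization term $\sqrt d\,2^{-J_0}$ is present even when the bounds are correct, and for $d\ge3$ the additional term is of smaller order. For uniform $\rho$, the sampling error in (11) is of order $2^{dj}/\sqrt N$. The radii thus grow by a fraction $O(1/j)$ of this error.

## VIII. Conclusions

We have shown that arbitrary density bounds can be tested to 1-Wasserstein accuracy of order $N^{-1/2}+(N\ln N)^{-1/d}$, and more accurately when $d\ge3$ and the upper bound is integrable. The rates are exact for the classes in Corollary 6.5. For very narrow bands in dimension four, our upper and lower bounds differ by up to $(\ln N)^{3/2}$. The constants have not been optimized, so practical use would require calibrating the thresholds. Other open directions include Wasserstein distances of higher order and bounds learned from the same samples.
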